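# Sharp Bounds on the Value of Labels in Greedy Selection of Explicit Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The explicit features of a kernel can be selected using the labels, as greedy methods do, or from the inputs alone. We determine how many features the labels can save when the target ranges over the unit ball of the kernel's Hilbert space. We assume nothing about the kernel, the feature map or the input distribution. If $M$ out of $M_0$ features suffice when they may depend on the target, then one fixed set of $O(M^2\log M_0)$ features serves all targets, with the same error up to a constant factor. Our main result is that the exponent 2 is optimal and that the plain greedy algorithm attains it. We construct a feature map with $\log M_0=M^{o(1)}$ on which $M$ greedy steps give vanishing error for every target, while every fixed set of $M^{2-o(1)}$ features is asymptotically no better than predicting zero. In contrast, if the sparse predictor must have bounded coefficient norm, the labels save only a constant factor, and a matching fixed set can be computed in polynomial time.

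## 1 Introduction

A kernel predictor is cheap to store and evaluate when it uses few explicit features. There are two ways to choose them. *Label-free* methods, such as truncated expansions, leverage score sampling and column subset selection, use at most the distribution of the inputs [5, 6, 7]. *Label-dependent* methods also use the outputs [1, 2, 3, 4]. They are motivated by the hope that features tailored to the target can be far fewer.

Shahrampour and Tarokh [1] proposed such a method, Multi Feature Greedy Approximation (MFGA). Under strong convexity and fast coefficient decay, they showed that poly-logarithmically many features control the test error. Their bound, however, is expressed through a fixed truncation of each feature map, which is itself a label-free choice. It therefore leaves open the question behind the method:

> If every function in the unit ball of a kernel can be approximated by $M$ features chosen for that function, how many features are needed when one set must serve all of them?

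Classical arguments suggest a logarithmic gap. By metric entropy, the ball must then lie close to a subspace of dimension $O(M\log M_0)$, where $M_0$ is the number of candidates [8]. But that subspace is spanned by eigenfunctions, and evaluating one eigenfunction may require all the candidates. Leverage score sampling does return candidates. Their number is governed by the effective dimension, which can be arbitrarily larger than $M$.

We show that the gap is quadratic.

- **Upper bound.** For every feature map, $O(M^2\log M_0)$ label-free features match $M$ label-dependent ones (Theorem 1).
- **Separation.** For some feature maps, $M^{2-o(1)}$ label-free features are needed to match $M$ steps of the greedy algorithm (Theorem 2). In particular, no bound of the form $M\cdot\mathrm{polylog}(M_0)$ holds.
- **Bounded coefficients.** Under the norm constraint imposed in [1], $O(M)$ label-free features match any label-dependent rule, including exhaustive search (Theorem 3).

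Section 2 sets up the problem and Section 3 states the results. Earlier work is discussed in Section 4, once the statements are available. All proofs are in the Supplementary Material.

## 2 Problem Formulation

**Preliminaries:** We write $[n]=\{1,\dots,n\}$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L^2(P_{\mathcal X})$, where $P_{\mathcal X}$ is the input distribution. For vectors they are Euclidean, and for linear maps $\|\cdot\|$ is the operator norm. The field with $q$ elements is $\mathbb F_q$. Constants hidden in $O(\cdot)$ are absolute.

### 2.1 Feature Selection with and without Labels

Let $\phi_1,\dots,\phi_{M_0}\in\mathcal L^2(P_{\mathcal X})$ be the explicit features of the kernel $K(x,x')=\sum_j\phi_j(x)\phi_j(x')$. Put
$$
\Phi\theta=\sum_j\theta_j\phi_j,\qquad \mathcal F=\{\Phi\theta:\|\theta\|\le1\}.
$$
Thus $\mathcal F$ is the unit ball of the reproducing kernel Hilbert space. Multiple kernels with fixed weights $\nu_p$ are covered by listing all the features $\sqrt{\nu_p}\,\phi_{p,m}$.

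We use the squared loss. If the regression function is $f$, the excess out-of-sample risk of a predictor $g$ is $\|f-g\|^2$. For $S\subseteq[M_0]$, let $\Pi_S$ be the orthogonal projection onto the span of $\{\phi_j:j\in S\}$, and let $\Pi_S^\perp=I-\Pi_S$.

**Definition 1.** (selection errors) The label-dependent and label-free errors with budget $M$ are
$$
\mathcal E_{\rm dep}(M)=\sup_{f\in\mathcal F}\ \min_{|S|\le M}\|\Pi_S^\perp f\|,
\qquad
\mathcal E_{\rm free}(M)=\min_{|S|\le M}\ \sup_{f\in\mathcal F}\|\Pi_S^\perp f\|.
$$

In both cases the set may depend on $P_{\mathcal X}$, and the coefficients may depend on the target. Every learner that outputs $M$ features has worst-case error at least $\mathcal E_{\rm dep}(M)$, whatever its sample size or running time.

### 2.2 Greedy Approximation

With the squared loss and no active norm constraint, MFGA is Orthogonal Matching Pursuit [9]. We state it for the population risk.

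> **Algorithm 1** (greedy selection for a target $f$)
>
> **Initialize:** $S=\emptyset$.
>
> **Repeat $M$ times:**
> 1. Compute the residual $r=\Pi_S^\perp f$.
> 2. Add to $S$ an index maximizing $|\langle r,\phi_j\rangle|$, breaking ties arbitrarily.
>
> **Output:** $\widehat f_M=\Pi_Sf$.

## 3 Theoretical Guarantees

We first limit what any use of the labels can achieve.

**Theorem 1.** For every feature map, every input distribution and every $1\le M\le M_0$,
$$
\mathcal E_{\rm free}\big(8M^2\log(eM_0/M)\big)\ \le\ 5\,\mathcal E_{\rm dep}(M).
$$

The proof takes the union of the supports of $O(M\log M_0)$ well-chosen targets. This looks wasteful, since a whole ball of sparsely representable targets might be expected to share most of their features. Our main result shows that they need not.

**Theorem 2.** There is an absolute constant $c$ such that the following holds for infinitely many $M$. Put
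$$
\Delta=\exp\big(\sqrt{\log M\,\log\log M}\big)=M^{o(1)}.
$$
There are an input distribution and a feature map, with $\log M_0\le\Delta^c$ and $\sup_{f\in\mathcal F}\|f\|\le1+\Delta^{-1/c}$, such that:

(a) for every $f\in\mathcal F$, Algorithm 1 satisfies $\|f-\widehat f_M\|\le\Delta^{-1/c}$;

(b) $\mathcal E_{\rm free}(M^2/\Delta^{c})\ge1-\Delta^{-1/c}$.

The kernel can be taken to be the linear kernel, with the input coordinates as its features.

In the construction, $\mathcal F$ is essentially a Euclidean ball of dimension $k=M^{1-o(1)}$. The features have small components in that ball and large components orthogonal to it. The large components cancel when the selected features spell a codeword of a tensor code. Three properties give the theorem:

1. There are enough codewords to point in nearly every direction of the ball.
2. A set of $L$ features supports only $L/M^{1-o(1)}$ independent cancellations, even approximate ones.
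3. Successive greedy steps quantize the target and then run the encoder of the code.

Cancellation of this kind requires large coefficients. The next theorem shows that without them the advantage disappears.

**Theorem 3.** Let $C\ge1$ and $\varepsilon>0$. Suppose that every $f\in\mathcal F$ is within $\varepsilon$ of some $\Phi\theta$, where $\theta$ has at most $M$ nonzero entries and $\|\theta\|\le C$. Then there is a set $S$ of size $O(C^4M)$ such that every $f\in\mathcal F$ is within $10C\varepsilon$ of some $\Phi\theta$, where $\theta$ is supported on $S$ and $\|\theta\|\le4C$. The set can be computed in polynomial time from the Gram matrix of the features.

The case $C=1$ is the constraint in [1], where the target class and the sparse class have the same radius. For fixed kernel weights, the worst-case approximation guarantee of constrained MFGA is therefore matched without labels. The losses in size, error and norm are absolute constants.

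**Remark 1.** Theorem 1 applies to learning from finite samples when $P_{\mathcal X}$ is known. Suppose a learner outputs $M$ features and has expected error at most $\varepsilon$ for every target in $\mathcal F$. Then $\mathcal E_{\rm dep}(M)\le\varepsilon$. Project its output onto the convex set $\mathcal F$, and then onto the span of the set given by Theorem 1. The result uses fixed features and has expected error at most $6\varepsilon$. Thus, with polynomially many candidates, a feature count poly-logarithmic in the sample size can be achieved with labels only if it can be achieved without them.

**Remark 2.** The proof of Theorem 1 uses no relation between the ball and the candidates. If the weights of $P$ kernels range over the simplex, the target class is the convex hull of $P$ balls. Taking a union of $P$ sets gives the theorem with an extra factor $P$ in the budget. Linear dependence on $P$ is unavoidable: for $P$ kernels with one feature each, all orthonormal, $\mathcal E_{\rm dep}(M)\le M^{-1/2}$ while $\mathcal E_{\rm free}(P-1)=1$.

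**Remark 3.** Theorems 1 and 2 also compare sparse regression with column subset selection. Suppose every vector $X\theta$ with $\|\theta\|\le1$ is within $\varepsilon$ of the span of $M$ columns of a matrix $X$. Then $O(M^2\log M_0)$ columns reconstruct $X$ with spectral error $5\varepsilon$, and the exponent of $M$ cannot be lowered.

## 4 Related Literature

**Label-dependent features:** Besides MFGA [1], labels are used to reweight, score or optimize random features in [2, 3, 4]. These works give guarantees for particular selection rules and report empirical savings. Our comparison is with the best possible label-free subset of the same candidates.

**Label-free features:** Leverage score sampling approximates the whole unit ball with a number of features that is nearly linear in the effective dimension [5]; see [6] for learning rates. Related guarantees are known for column subset selection [7] and for structured explicit features [24]. When the effective dimension is comparable to the number of eigenvalues above the target accuracy, [5] and the entropy bound leave only a logarithmic gap. Theorem 1 needs no spectral condition, and Theorem 2 shows that the logarithmic conclusion fails without one.

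**Greedy approximation:** Greedy methods compete with the best sparse predictor under strong convexity [10] or restricted isometry [11]. For general dictionaries, their error is controlled by the entropy of the convex hull [12, 13]. Theorem 2(a) uses neither kind of hypothesis. Its proof follows the algorithm step by step.

**Linear and nonlinear approximation:** Adaptively chosen features can beat *every* fixed feature space on suitable target classes; see [14] for a classical separation and [15] for a recent one. On a Hilbert ball, such a separation is limited to a factor $\log M_0$ by entropy arguments of the type in [8]. The first step in our proof of Theorem 1 is a version of this known fact. To our knowledge, no larger gap was known between label-dependent and label-free subsets of one dictionary on such a ball. Work on simultaneous sparse approximation [16] assumes that the targets share a support, whereas we ask when they must.

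**Codes and experimental design:** Our proofs borrow several tools.

- Encoding consistency constraints as cancellations between vectors goes back to hardness of approximation [17].
- Lemma 4 adapts the expander of Guruswami, Umans and Vadhan [18], based on Parvaresh–Vardy codes [19], to tuples of messages.
- Unique-neighbor arguments come from expander codes [20], and expanders are used over the reals in [21].
- Estimating a direction from the signs of random projections is standard in one-bit compressed sensing [22].
- Theorem 3 uses the rounding theorem of [23].

The new ingredients are the dimension bound for approximate cancellations (Lemma 5) and the execution of the encoder by the greedy algorithm.

## 5 Scope of the Results

Our results are theoretical and concern the worst case over the ball. They do not limit the benefit of labels for an individual target that happens to be sparse. The example in Theorem 2 is engineered, and part (a) concerns the population risk; we do not claim that its greedy path is stable under sampling noise. It has $\exp(M^{o(1)})$ candidates, which suffices to show that Theorem 1 is tight up to a factor $M^{o(1)}$. The optimal gap when $M_0$ is polynomial in $M$ remains open.

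## Supplementary Material

### Proof of Theorem 1

Fix $\varepsilon>\mathcal E_{\rm dep}(M)$. Let $k$ be the number of singular values of $\Phi$ that exceed $4\varepsilon$. Let $T\subseteq\mathbb R^{M_0}$ be the span of the corresponding right singular vectors, and put $H=\Phi T$.

We first bound $k$. Every unit vector $h\in H$ satisfies $4\varepsilon h\in\mathcal F$, so
$$
\max_{|S|=M}\|\Pi_Sh\|^2\ge15/16 .
$$
Let $g$ be a standard Gaussian vector in $H$. For fixed $S$, the variable $\|\Pi_Sg\|^2$ is a sum of squares of at most $M$ independent centered Gaussians, each of variance at most 1. Hence $\mathbb E\exp(\|\Pi_Sg\|^2/4)\le2^{M/2}$. By Jensen's inequality,
$$
\frac{15}{16}k\le\mathbb E\max_{|S|=M}\|\Pi_Sg\|^2\le4\log\left[\binom{M_0}{M}2^{M/2}\right].
$$
This gives $k\le6M\log(eM_0/M)$.

Next we build $S$. Take an orthonormal basis $v_1,\dots,v_k$ of $T$. For each $i$, put into $S$ a set of $M$ features that approximates $\Phi v_i$ within $\varepsilon$. The potential
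$$
\Psi(S)=\sum_{i=1}^k\|\Pi_S^\perp\Phi v_i\|^2
$$
is then at most $k\varepsilon^2$, and it does not depend on the choice of basis.

While some unit vector $v\in T$ has $\|\Pi_S^\perp\Phi v\|>2\varepsilon$, add $M$ features that approximate $\Phi v$ within $\varepsilon$. Evaluate $\Psi$ in a basis containing $v$. One term falls by more than $3\varepsilon^2$ and no term increases. There are therefore at most $k/3$ additions, and
$$
|S|\le\tfrac43kM\le8M^2\log(eM_0/M).
$$
At termination, $\Pi_S^\perp\Phi$ has norm at most $2\varepsilon$ on $T$ and at most $4\varepsilon$ on $T^\perp$. Its norm is thus at most $\sqrt{20}\,\varepsilon<5\varepsilon$. Letting $\varepsilon$ decrease to $\mathcal E_{\rm dep}(M)$ completes the proof. ∎

### Proof of Theorem 2

Let $\ell$ be a sufficiently large integer, and set
$$
q=2^\ell,\qquad m=\Big\lfloor\frac{\ell}{\log_2\ell}\Big\rfloor,\qquad s=3m\ell,\qquad \eta=\frac1{20m},
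$$
$$
d=\Big\lfloor\frac{\eta q}{s+\ell}\Big\rfloor,\qquad \kappa=d\ell,\qquad b=q+\kappa .
$$
Since $\ell^m\le q$, every factor $\ell^{O(m)}$ is $q^{O(1)}$. In particular,
$$
b^m=\Theta(q^m),\qquad \kappa^m=q^{m-O(1)},\qquad (4m)^m=q^{O(1)},\qquad (s\ell)^m=q^{O(1)}. \tag{1}
$$

**Step 1: an expanding family of linear maps.**

Let $Q\in\mathbb F_q[Y]$ be irreducible of degree $d\ge2$. Identify the field $\mathbb K=\mathbb F_q[Y]/(Q)$ with $\mathbb F_2^\kappa$ as an $\mathbb F_2$-vector space. Let $\Omega$ be the disjoint union of $\mathbb F_q$ and $[\kappa]$, so $|\Omega|=b$. For $p\in\mathbb K$ define
$$
G_\omega p=\big((p^{2^j}\bmod Q)(\omega)\big)_{0\le j<s}\in\mathbb F_q^s\qquad(\omega\in\mathbb F_q).
$$
For $\omega\in[\kappa]$, let $G_\omega p$ be the $\omega$-th bit of $p$. All these maps are $\mathbb F_2$-linear. They act on tuples in $\mathbb K^r$ componentwise.

**Lemma 4.** For every $r\ge1$ and every $W\subseteq\mathbb K^r$ with $|W|\le2^s$,
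$$
\big|\{(\omega,G_\omega p):\omega\in\Omega,\ p\in W\}\big|\ge(1-\eta)\,b\,|W|.
$$

*Proof.* Put $A=q-sd$. Then $b-A=d(s+\ell)\le\eta b$. It suffices to show that the indices $\omega\in\mathbb F_q$ alone give at least $A|W|$ pairs.

Fix a monomial order on $\mathbb K[Z_1,\dots,Z_r]$. Let $\mathcal N$ consist of the exponents whose monomials, as functions on $W$, are not linear combinations of smaller monomials. These monomials form a basis of the $\mathbb K$-valued functions on $W$, so $|\mathcal N|=|W|$. The set $\mathcal N$ is closed under decreasing coordinates. Hence every $e\in\mathcal N$ satisfies $\prod_i(e_i+1)\le2^s$. It follows that each $e_i<2^s$, and that the binary expansions of $e_1,\dots,e_r$ contain at most $s$ ones in total.

For $e\in\mathcal N$, let $\mu_e$ be the product of the variables $w_{ij}$ for which bit $j$ of $e_i$ equals one. Its degree is at most $s$.

Suppose there are fewer than $A|W|$ pairs. By counting dimensions, there are polynomials $c_e\in\mathbb F_q[Y]$ of degree less than $A$, not all zero, such that
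$$
\sum_{e\in\mathcal N}c_e(\omega)\,\mu_e(G_\omega p)=0\qquad(\omega\in\mathbb F_q,\ p\in W).
$$
Since $Q$ has no root in $\mathbb F_q$, we may divide out common factors of $Q$. So assume that some $c_e$ is nonzero modulo $Q$.

For $p\in W$, the polynomial
$$
\sum_e c_e(Y)\,\mu_e\big((p_i^{2^j}\bmod Q)_{i,j}\big)
$$
has degree at most $A-1+s(d-1)<q$ and vanishes on $\mathbb F_q$. It is therefore zero. Reducing modulo $Q$ gives $\sum_e c_e\prod_ip_i^{e_i}=0$ in $\mathbb K$ for every $p\in W$. This contradicts the independence of the monomials. ∎

**Step 2: the consistency matrix.**

A *site* is an element $\omega\in\Omega^m$. A *line in direction $i$* is a set of $b$ sites obtained by varying coordinate $i$ and fixing the others. Sites and lines are both called *positions*. Their number is
$$
n=b^m+mb^{m-1}=\Theta(q^m).
$$

Each position has a set of *symbols*. For a site $\omega$, it is the tensor product over $\mathbb F_2$ of the codomains of $G_{\omega_1},\dots,G_{\omega_m}$. For a line in direction $i$, the $i$-th factor is replaced by $\mathbb K$. By (1), every symbol has $q^{O(1)}$ bits.

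A line symbol *induces* a symbol at each site $\omega$ of the line, by applying $G_{\omega_i}$ to the $i$-th factor. After choosing bases in the other factors, the line symbols form a space $\mathbb K^r$ on which this map acts componentwise. Thus Lemma 4 applies to every line.

A *message* is a tensor $z\in(\mathbb F_2^\kappa)^{\otimes m}$. It assigns the symbol $(G_{\omega_1}\otimes\dots\otimes G_{\omega_m})z$ to the site $\omega$. It assigns a symbol to each line in the same way, with the identity in the varying coordinate. These line symbols induce these site symbols. The symbols at the $\kappa^m$ sites in $[\kappa]^m$ are the bits of $z$.

Define a real matrix $B$ with one column $B_{t,a}$ for each position $t$ and symbol $a$. Its rows are indexed by triples consisting of a line, a site on that line, and a symbol at that site. Such a row has entry $-1$ in the column of that site symbol. It has entry $+1$ in the column of every symbol of that line which induces it. All other entries are zero.

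Columns have norm at most $\sqrt b$. Moreover:

- **(P1)** The $n$ columns assigned by any message sum to zero.
- **(P2)** Two columns at different positions have inner product $-1$ if one induces the other, and $0$ otherwise.
- **(P3)** The positions can be numbered $1,\dots,n$, starting with the sites in $[\kappa]^m$, so that the following holds for every message. At each position $t>\kappa^m$, the assigned symbol is the only one consistent with the assigned symbols at all earlier incident positions.

The first two properties are immediate. For (P3), proceed through $i=1,\dots,m$. List the lines in direction $i$ whose coordinates $i+1,\dots,m$ lie in $[\kappa]$, and then the new sites on them. The $\kappa$ sites of such a line with $\omega_i\in[\kappa]$ have already been listed, and they determine its symbol. The line symbol in turn determines the symbols at its new sites. After stage $m$ all sites have been listed, and we append the remaining lines.

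**Lemma 5.** There is a number $\Lambda=2^{O(m^3s^2)}$, $\Lambda\geq 1$, with the following property. For every set $S$ of at most $2^s$ columns, there is a subspace $U\subseteq\mathbb R^S$ such that
$$
\dim U\le2|S|(4m/b)^m,\qquad
\operatorname{dist}(\theta,U)\le\Lambda\|B\theta\|\quad\text{for all }\theta\in\mathbb R^S .
$$

*Proof.* We *settle* the columns of $S$ using two operations. *Pinning* settles a column of our choice. A *round* simultaneously settles every column that is the only unsettled column of $S$ with a nonzero entry in some row. We show that $2|S|(4m/b)^m$ pins and $O(m^3s)$ rounds settle all of $S$.

We work in phases. At the start of a phase, let $W_0$ be the set of unsettled site columns, and let $W_i$ be the set of unsettled line columns in direction $i$. Put
$$
w_0=|W_0|,\qquad w_i=b|W_i|\quad(1\le i\le m),\qquad w=\max_{0\le i\le m}w_i .
$$
The *$i$-multiplicity* of a site column, whether or not it belongs to $S$, is the number of members of $W_i$ that induce it. The $i$-multiplicities sum to $w_i$. By Lemma 4, applied line by line, at least $(1-\eta)w_i$ of them are positive. Hence at most $\eta w_i$ exceed one, and at least $(1-2\eta)w_i$ equal one.

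*Case 1: for some $i$, at least $\eta w$ site columns of $i$-multiplicity one lie outside $W_0$.* One round settles the line columns inducing them. Each line column induces $b$ site columns, so $w_i$ falls by at least $\eta w$.

*Case 2: for some $i$, at least $\eta w$ members of $W_0$ have $i$-multiplicity zero.* One round settles them, so $w_0$ falls by at least $\eta w$.

*Case 3: neither of the above holds.* Then $w_0\ge(1-2\eta)w_i-\eta w$ for every $i$, and hence $w_0\ge(1-3\eta)w$. For each $i$, at most $2\eta w$ members of $W_0$ have $i$-multiplicity different from one. So at least
$$
(1-3\eta-2m\eta)w\ge3w/4
$$
members of $W_0$ have multiplicity one in every direction.

In each direction, group these members by the line column that induces them. There are at most $w/b$ groups per direction, and the members of a group lie at distinct sites of one line. As long as some nonempty group has fewer than $b/(4m)$ remaining members, delete those members from all their groups. This deletes at most $m\cdot(w/b)\cdot b/(4m)=w/4$ members. We are left with a *core* of at least $w/2$ members, in which every nonempty group has size at least $b/(4m)$.

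From a core member $p$, move within its group in direction 1, then within the resulting group in direction 2, and so on up to direction $m$. The set $R(p)$ of possible endpoints has size at least $(b/4m)^m$, because the $i$-th move determines the $i$-th coordinate of the final site.

Choose a maximal family of core members whose sets $R(p)$ are pairwise disjoint, and pin them. This uses at most $w_0(4m/b)^m$ pins. By maximality, every core member is within $2m$ moves of a pin.

Consider the row joining a core member to the line column of one of its groups. At the start of the phase, these were its only two unsettled columns. Once one of them is settled, a round settles the other. Each move therefore takes at most two rounds, and $4m$ rounds settle the whole core. In particular, $w_0$ falls by at least $w/2\ge w_0/2$.

Every phase that uses pins halves $w_0$, so there are at most $2|S|(4m/b)^m$ pins in total. Every phase multiplies $\sum_{i=0}^mw_i$ by at most $1-\eta/(m+1)$. This sum starts at no more than $b|S|$. Hence there are $O(m^2s)$ phases and $O(m^3s)$ rounds.

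Now let $\theta\in\mathbb R^S$ vanish on all pins. Each row involves at most $2^s$ columns of $S$. By induction, a coordinate settled in round $j$ has absolute value at most $2^{sj}\|B\theta\|_\infty$. Thus $\|\theta\|\le\Lambda\|B\theta\|$ with $\Lambda=2^{O(m^3s^2)}$.

By the min–max principle, the number of eigenvalues of $B_S^\top B_S$ below $\Lambda^{-2}$ is at most the number of pins. Take $U$ to be the span of their eigenvectors. ∎

**Step 3: the features.**

Put $k=\lfloor\kappa^m/q\rfloor$. There are vectors $\xi_1,\dots,\xi_{\kappa^m}\in\mathbb R^k$, each of norm at most $1/10$, such that
$$
\big(1-O(q^{-1/2})\big)\|u\|\le\sum_t|\langle\xi_t,u\rangle|\le\|u\|\qquad(u\in\mathbb R^k). \tag{2}
$$
To see this, take independent standard Gaussian vectors. By symmetrization and contraction, the expected maximum deviation of the sum from its mean $\kappa^m\sqrt{2/\pi}$, over unit vectors $u$, is at most $4\sqrt{k\kappa^m}$. The expected largest norm is at most $\sqrt{k\kappa^m}$. Choose a realization in which both quantities are $O(\sqrt{k\kappa^m})$, and rescale.

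For $t\le\kappa^m$ and a bit $a$, put $\xi_{t,a}=(-1)^a\xi_t$. At later positions put $\xi_{t,a}=0$. With a large absolute constant $c_1$, set
$$
\delta=n^{-c_1},\qquad \zeta=\delta/\Lambda,\qquad \gamma=\delta^3\zeta .
$$

We work in the orthogonal sum of three spaces: $\mathbb R^k$ with its standard basis $e_i$, the codomain of $B$, and a space spanned by orthonormal vectors $h_1,\dots,h_{n+1}$, $g_i$ and $g_{ij}$. Define
$$
\begin{aligned}
\text{symbol vectors:}\quad&\varphi_{t,a}=h_t-h_{t+1}+\delta B_{t,a}+\delta\zeta\,\xi_{t,a},\\
\text{start vectors:}\quad&\psi_i/(8n),\quad\text{where }\psi_i=\zeta e_i+g_i-h_1\quad(i\in[k]),\\
\text{closing vector:}\quad&\chi=(h_{n+1}-h_1)/2 .
\end{aligned}
$$
Let $M_1$ be their number. Each has norm at most 2. Put
$$
\tau=\gamma/(2\sqrt{M_1}),\qquad J=\lceil(\zeta\tau\gamma)^{-2}\rceil .
$$
The features are these $M_1$ vectors multiplied by $\tau$, together with the *diffuse features*
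$$
(e_i+g_{ij}/\zeta)/\sqrt J\qquad(i\in[k],\ j\in[J]).
$$
Each diffuse feature has norm at most $2\tau\gamma$. The total number of features satisfies $\log M_0=q^{O(1)}$.

The ambient space is isometric to $\mathcal L^2$ of the uniform distribution on a finite set. Taking the vector of feature values as the input makes the features coordinates and the kernel linear.

For $\|\theta\|\le1$, the first $M_1$ features contribute a vector of norm at most $\gamma$ to $\Phi\theta$. The diffuse features contribute a vector in the unit ball of $\mathbb R^k$, plus a vector of norm at most $\gamma$. Hence every $f\in\mathcal F$ has the form
$$
f=u+f',\qquad u\in\mathbb R^k,\quad\|u\|\le1,\quad\|f'\|\le2\gamma. \tag{3}
$$
Conversely, the coefficients $\theta_{ij}=u_i/\sqrt J$ show that every unit vector $u\in\mathbb R^k$ is within $\gamma$ of $\mathcal F$.

Set $M=n+k+1=\Theta(q^m)$. Then $\log M=\Theta(\ell^2/\log\ell)$, so $\Delta=q^{\Theta(1)}$.

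**Step 4: fixed sets fail.**

Let $L=\lfloor k(b/4m)^m/(2q)\rfloor$. By (1), $L=M^2q^{-O(1)}$. Also $L\le\min\{n^2,2^s\}$. Fix any set $S$ of at most $L$ features.

Apply Lemma 5 to the columns of its symbol features. The resulting subspace $U$ has dimension at most $k/q$. Let $\Xi$ be the matrix with the corresponding columns $\xi_{t,a}$, so that $\|\Xi\|\le\sqrt L$. Choose a unit vector $u\in\mathbb R^k$ orthogonal to $\Xi U$.

Let $v$ be a unit vector in the span of the selected features. We bound the contributions to $\langle u,v\rangle$.

- Each start or diffuse feature has its own coordinate, $g_i$ or $g_{ij}$, and its $\mathbb R^k$ component has $\zeta$ times the size of that coordinate. Together these features contribute at most $\zeta\sqrt L$.
- Let $\theta$ be the coefficients of the symbol vectors. The component of $v$ in the codomain of $B$ is $\delta B\theta$, so $\operatorname{dist}(\theta,U)\le\Lambda/\delta$. Their contribution is at most $\delta\zeta|\langle u,\Xi\theta\rangle|\le\zeta\Lambda\sqrt L$.
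- The closing vector contributes nothing.

Thus $\|\Pi_Su\|\le2\zeta\Lambda\sqrt L\le2\delta n$. Since $u$ is within $\gamma$ of $\mathcal F$,
$$
\mathcal E_{\rm free}(L)\ge1-2\delta n-\gamma\ge1-1/q .
$$
This proves (b).

**Step 5: the greedy algorithm succeeds.**

Write $f=u+f'$ as in (3). If $\|u\|<1/n$, then $\|f\|\le q^{-1/4}$ and there is nothing to prove. Assume that $\|u\|\ge1/n$, so that $\|u\|_\infty\ge n^{-2}$.

Below, $O_*(\cdot)$ hides a fixed power of $n$ that does not depend on $c_1$. We choose $c_1$ large enough to dominate all these powers. All correlations are divided by $\tau$. The diffuse features then always have correlation $O(\gamma)$, which is smaller than the winning correlation at every step considered.

*The first selection.* Start vector $i$ has correlation $\zeta u_i/(8n)+O(\gamma)$. All other correlations are $O_*(\delta\zeta)$. So the algorithm selects a start vector $i$ with $|u_i|\ge\|u\|_\infty-O_*(\delta^3)$. Replacing $f$ by $-f$ does not affect the selections, so assume $u_i>0$.

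*The next $n$ selections.* We claim that the algorithm selects one symbol vector at each of the positions $1,\dots,n$, in this order, and that their symbols are those assigned by a single message.

Suppose it has selected such vectors $\varphi_1,\dots,\varphi_{t-1}$, where $t\le n$. Write the residual as
$$
r=f-\alpha_0\psi_i-\sum_{j=1}^{t-1}\alpha_j\varphi_j .
$$
Up to $O_*(\delta^2)$, the Gram matrix of $\psi_i,\varphi_1,\dots,\varphi_{t-1}$ is the $t\times t$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. The inverse of that matrix has norm $O(n^2)$. The right side of the normal equations is $(\zeta u_i,0,\dots,0)+O_*(\delta\zeta)$. Therefore
$$
\alpha_j=(t-j)\rho+O_*(\delta\zeta),\qquad\text{where }\rho=\frac{\zeta u_i}{t+1}. \tag{4}
$$
In particular, every $\alpha_j$ is at least $\rho/2$.

By (4), $\langle r,h_j\rangle=\rho+O_*(\delta\zeta)$ for $j\le t$, while $\langle r,h_j\rangle=O(\gamma)$ for $j>t$. The $\mathbb R^k$ component of $r$ is $u+O_*(\delta^2)$. Its component in the codomain of $B$ is $O_*(\delta\zeta)$. Up to an error $O_*(\delta\zeta)$, the correlations are thus as follows.

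| Vector | Correlation |
|---|---|
| symbol vector at position $t$ | $\rho$ |
| symbol vector at another position | $0$ |
| closing vector | $-\rho/2$ |
| start vector | at most $\zeta u_i/(4n)\le\rho/2$ in absolute value |

So the algorithm selects a symbol vector at position $t$. All correlations at this position are positive, so its symbol $a$ maximizes
$$
\langle r,B_{t,a}\rangle+\zeta\langle r,\xi_{t,a}\rangle. \tag{5}
$$

If $t\le\kappa^m$, all earlier positions are sites. By (P2), expression (5) equals
$$
\zeta(-1)^a\langle u,\xi_t\rangle+O_*(\delta^2\zeta).
$$
The selected bit $z_t$ therefore satisfies
$$
(-1)^{z_t}\langle u,\xi_t\rangle\ge|\langle u,\xi_t\rangle|-O_*(\delta^2). \tag{6}
$$
These $\kappa^m$ bits define a message $z$.

If $t>\kappa^m$, then $\xi_{t,a}=0$. By (P2), expression (5) equals $\delta\sum_j\alpha_j+O_*(\gamma)$, where the sum runs over the earlier incident positions whose symbols are consistent with $a$. By (P3), the symbol assigned by $z$ collects all these positions, and every other symbol misses at least one. The difference is at least $\delta\rho/2-O_*(\gamma)>0$. This proves the claim.

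Put $\bar\xi=\sum_{t\le\kappa^m}(-1)^{z_t}\xi_t$. By (2) and (6),
$$
\|\bar\xi\|\le1,\qquad\langle u,\bar\xi\rangle\ge\big(1-O(q^{-1/2})\big)\|u\|. \tag{7}
$$
By (P1) and telescoping,
$$
2\chi+\sum_{t=1}^n\varphi_t=\delta\zeta\,\bar\xi. \tag{8}
$$

*The final selections.* Suppose the selected vectors are $\varphi_1,\dots,\varphi_n$ and some start vectors. The leading parts $h_t-h_{t+1}$ and $g_j-h_1$ are the edge vectors of a tree with $O(n)$ vertices, so their Gram matrix has an inverse of norm $O(n^2)$. The normal equations then give coefficients of size $O_*(\zeta)$. As before, the residual $r$ has $\mathbb R^k$ component $u+O_*(\delta^2)$, and its component in the codomain of $B$ is $O_*(\delta\zeta)$.

The residual is orthogonal to every $\varphi_t$. Using $\|\xi_t\|\le1/10$, every symbol vector satisfies
$$
|\langle r,\varphi_{t,a}\rangle|=|\langle r,\varphi_{t,a}-\varphi_t\rangle|\le\tfrac15\delta\zeta\|u\|+O_*(\delta^2\zeta).
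$$
On the other hand, (7) and (8) give
$$
\langle r,\chi\rangle=\tfrac12\delta\zeta\langle r,\bar\xi\rangle\ge\tfrac25\delta\zeta\|u\|.
$$
The next selection is therefore a new start vector or the closing vector.

There are only $k$ start vectors, so the closing vector is selected within $n+k+1=M$ steps in total. By (8), the selected span then contains $\bar\xi$. Further steps cannot increase the error, so (3) and (7) yield
$$
\|f-\widehat f_M\|\le\operatorname{dist}(u,\mathbb R\bar\xi)+2\gamma=O(q^{-1/4}).
$$
Since $\Delta=q^{\Theta(1)}$, this proves (a) and completes the proof. ∎

### Proof of Theorem 3

We use the following rounding result.

**Theorem 6.** [23] There is an absolute constant $c_0$ with the following property. Let $v_1,\dots,v_{M_0}\in\mathbb R^k$, and let $L$ be an integer with $c_0k\le L\le M_0$. Let $w\in[0,1]^{M_0}$ satisfy $\sum_jw_j\le L$. Then one can find in polynomial time a set $S$ with $|S|\le L$ and
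$$
\sum_{j\in S}v_jv_j^\top\succeq\frac12\sum_jw_jv_jv_j^\top .
$$

Let $k$ be the number of singular values of $\Phi$ that exceed $2\varepsilon$. If $k=0$, take $S=\emptyset$. Otherwise let $V\in\mathbb R^{k\times M_0}$ have the corresponding right singular vectors as its rows, and let $v_j$ be its columns. Then $\sum_jv_jv_j^\top=I$ and $\|v_j\|\le1$.

Fix a unit vector $y\in\mathbb R^k$, and apply the hypothesis to $f=\Phi V^\top y$. The resulting sparse vector $\theta$ satisfies $2\varepsilon\|y-V\theta\|\le\varepsilon$, so $\langle V^\top y,\theta\rangle\ge1/2$. By Cauchy–Schwarz and homogeneity,
$$
\max_{|I|\le M}\sum_{j\in I}\langle v_j,y\rangle^2\ge\frac{\|y\|^2}{4C^2}\qquad(y\in\mathbb R^k). \tag{9}
$$

Let $\Sigma\succeq0$ have trace one. Order the numbers $p_j=v_j^\top\Sigma v_j$ decreasingly; they sum to one. Take $y\sim\mathcal N(0,\Sigma)$ in (9), and separate the first $L$ indices from the rest. Cauchy–Schwarz and $\mathbb E\langle v_j,y\rangle^4=3p_j^2$ give, for every integer $L\ge0$,
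$$
\frac1{4C^2}\le\sum_{j\le L}p_j+\Big(3M\sum_{j>L}p_j^2\Big)^{1/2}. \tag{10}
$$

First take $L=0$ and $\Sigma=I/k$. Then $p_j\le1/k$, and (10) gives $k\le48C^4M$.

Now take $L=\lceil48\max\{c_0,4\}C^4M\rceil$, so that $L\ge c_0k$. If $L\ge M_0$, select all the features. Otherwise, since $p_j\le1/L$ for $j>L$, the last term of (10) is at most $1/(8C^2)$. Hence, for every $\Sigma$,
$$
\max_{w\in[0,1]^{M_0},\ \sum_jw_j\le L}\ \sum_jw_j\,v_j^\top\Sigma v_j\ge\frac1{8C^2}.
$$
By the minimax theorem, a single feasible $w$ satisfies $\sum_jw_jv_jv_j^\top\succeq I/(8C^2)$. Finding it is a semidefinite program. Theorem 6 then gives a set $S$ with $|S|\le L$ and $V_SV_S^\top\succeq I/(16C^2)$.

Finally, let $f=\Phi\theta^\star$ with $\|\theta^\star\|\le1$. Let $\theta$ be the minimum-norm vector supported on $S$ with $V\theta=V\theta^\star$. Then $\|\theta\|\le4C$. The difference $\theta-\theta^\star$ lies in the null space of $V$, on which $\Phi$ has norm at most $2\varepsilon$. Therefore
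$$
\|f-\Phi\theta\|\le2\varepsilon(1+4C)\le10C\varepsilon .
$$
∎
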